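\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{T}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asmp}{Assumption}
\newtheorem{R}{Remark}

\begin{document}
\title{Lexicographic Limits of the Distributed Subgradient Method with Individually Chosen Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed projected subgradient algorithm is studied when every agent picks its own step sizes, over time-varying directed graphs that need not be balanced. Each agent is assigned a clock, the running sum of its step sizes weighted by its influence on the network. It is proved that the estimates converge to a common point on every problem of a large class if and only if the step sizes vanish and every linear combination of the clocks is asymptotically monotone. The problems in this class have bounded polyhedral constraints and objectives that we call conformal, which include polyhedral, quadratic, hinge and logistic losses. The limit is a lexicographic minimizer, for an order that depends on the clocks alone. In particular, step sizes of different orders solve a hierarchical problem with any number of levels, with no square summability, no growth condition and no restriction on how far apart the orders are. The idea is to replace the Euclidean distance by a polyhedral norm, in which the basic inequality of the method has no squared term. Two examples show that the conclusion is false for general convex objectives.
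\end{abstract}

\section{Introduction}
In estimation, learning and resource allocation over networks, a group of agents often has to agree on one decision while each of them knows only its own cost and its own constraint. The distributed subgradient method is a standard tool for such problems. Its step sizes can be set in two ways: a single sequence is agreed on in advance, or each agent uses a sequence of its own. This paper concerns the second way.

The method is introduced in \cite{NO} and extended to local constraints in \cite{NOP,LRS}, where a common square summable step size gives convergence to a minimizer. Ref.~\cite{LCLH} shows that on unbalanced graphs the method can fail under free switching, but converges under periodic switching. Heterogeneous step sizes are used in \cite{Lou} to offset the imbalance of a graph, and uncoordinated constant step sizes are treated in \cite{NOSU} for gradient tracking on smooth strongly convex problems. Wang and Ren \cite{WR} drop square summability and ask only that the common step size be positive, vanishing and non-summable. They also state that agent $i$ may multiply it by a factor that tends to one.

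This raises a question. If each agent is free to choose any sequence from the class of \cite{WR}, when do the estimates converge, and what do they compute? The sequences may have different orders of magnitude, and they may overtake one another infinitely often.

In this paper, we answer the question for polyhedral constraints and \emph{conformal} objectives. These objectives include all sums of polyhedral functions, convex quadratics, log-sum-exp functions and arbitrary convex functions of linear forms. The condition we obtain is necessary and sufficient, and under it the agents minimize a list of weighted sums of their objectives in lexicographic order.

The closest results on such limits come from centralized hierarchical optimization. Cabot \cite{Cabot} uses a proximal algorithm with slowly vanishing weights, and treats more than two levels under further hypotheses. Other multilevel schemes are given in \cite{SKM,LD}. For explicit subgradient steps $\alpha_1\gg\alpha_2$ on two levels, Helou and Sim\~oes \cite{HS} prove that the distance to the solution set tends to zero when $\alpha_1^2/\alpha_2\to0$. These works are not restricted to conformal objectives. On that class, our results go further in four respects. First, any number of levels is allowed, with no error bound or growth condition. Second, consecutive step sizes need only have a ratio tending to zero, so $k^{-0.01}$, $k^{-0.02}$ and $k^{-1}$ may be used together. Third, the estimates converge to a point even if the solution is not unique and no step size is square summable. Fourth, the graphs may be unbalanced and the constraints non-identical. We also show by examples that the class cannot be enlarged to all convex objectives.

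The proof uses a polyhedral norm adapted to finitely many hyperplanes. Such norms, and their use in a last-exit argument, are due to Dupuis and Ishii \cite{DI} in the theory of the Skorokhod problem. Related stability phenomena are known for products of projections onto affine and polyhedral sets \cite{Mesh,BT}, and for perturbed subgradient flows of one polyhedral function \cite{STG}. The inequality that defines conformal functions is familiar from integer programming \cite{MSW}. We combine the norm with this inequality to bound the motion of a weighted average of the estimates by finitely many linear combinations of the clocks. This shows that its distance to each lexicographic minimizer has a limit. We then show that its cluster points are lexicographic minimizers.

\paragraph{Notations}
The Euclidean norm is $\|\cdot\|$, the distance from $x$ to a set $Y$ is $d(x,Y)$, and $P_Y$ is the projection onto a closed convex set $Y$. The vector of ones is $\mathbf 1$. A stochastic vector has nonnegative entries with sum one. The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

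\section{Preliminaries}
This section collects the facts on graphs and convex functions that are used later.

\subsection{Graph Theory}
Let $V=\{1,\dots,n\}$. A row stochastic matrix $A=(a_{ij})$ defines a directed graph on $V$, which has the edge $(j,i)$ exactly when $a_{ij}>0$. The graph is strongly connected if every vertex can be reached from every other vertex along its edges. The union of several graphs on $V$ contains the edges of all of them.

\subsection{Convex Optimization}
We write $\partial f(x)$ for the subdifferential of a convex function $f$. The projection $P_Y$ is non-expansive, and for $z\in Y$,
\begin{gather}
(x-P_Y(x))^T(z-P_Y(x))\le0,\label{vi}\\
\|P_Y(x)-z\|^2\le\|x-z\|^2-\|x-P_Y(x)\|^2.\label{firm}
\end{gather}
A polyhedron is an intersection of finitely many closed half-spaces, possibly the whole space.

\begin{Lm}[Hoffman \cite{Hoff}]\label{hoff}
If $X_1,\dots,X_n\subseteq\mathbb R^m$ are polyhedra with nonempty intersection $X$, there is a constant $C$ such that $d(x,X)\le C\max_i d(x,X_i)$ for all $x$.
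\end{Lm}

Let $\mathcal H\subset\mathbb R^m$ be finite. Two vectors $u,z$ \emph{conform} if $(h^Tu)(h^Tz)\ge0$ for every $h\in\mathcal H$. A convex function $f:\mathbb R^m\to\mathbb R$ is \emph{$\mathcal H$-conformal} if
\begin{equation}\label{conf}
f(x+u)+f(x+z)\le f(x)+f(x+u+z)
\end{equation}
for all $x$ and all conforming $u,z$. It is \emph{conformal} if this holds for some finite $\mathcal H$. Enlarging $\mathcal H$ preserves the property.

\begin{Lm}\label{examples}
The following functions are conformal:
(a) $\varphi(h^Tx)$, for any convex $\varphi:\mathbb R\to\mathbb R$;
(b) $\ln\sum_j\exp(b_j^Tx+d_j)$ and $\max_j(b_j^Tx+d_j)$, with finitely many terms;
(c) finite sums of conformal functions, and hence all convex quadratics.
\end{Lm}
\begin{proof}
For (a), take $\mathcal H=\{h\}$ and use the fact that the increments of $\varphi$ are nondecreasing. For (c), take the union of the sets $\mathcal H$. For (b), take $\mathcal H=\{b_j-b_l\}$. The Hessian of $\tau\ln\sum_j\exp((b_j^Tx+d_j)/\tau)$, $\tau>0$, is
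\[
M(x)=\frac1\tau\sum_{j<l}p_jp_l(b_j-b_l)(b_j-b_l)^T,
\]
where $p_j\ge0$ are the softmax weights at $x$. Thus $u^TM(x)z\ge0$ when $u,z$ conform, and integration over the parallelogram spanned by $u,z$ gives (\ref{conf}). Take $\tau=1$, or let $\tau\to0$.
\end{proof}

Least squares, least absolute deviations, and the Huber, hinge, logistic and softmax losses of a linear model are therefore conformal. They remain so when $\ell_1$, $\ell_\infty$ or quadratic regularizers are added.

The next lemma is a version of the construction in \cite{DI}. We prove it in the form that we need.

\begin{Lm}\label{norm}
For every finite $\mathcal H$ there are $\delta\in(0,1/2)$ and a finite set $\mathcal N=-\mathcal N$ of nonzero vectors such that $N(z)=\max_{\nu\in\mathcal N}\nu^Tz$ is a norm on $\mathbb R^m$ and, for $\nu\in\mathcal N$,
\[
\nu^Tz\ge(1-\delta)N(z)\ \Longrightarrow\ \nu\text{ and }z\text{ conform}.
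\]
\end{Lm}
\begin{proof}
We may assume that $\mathcal H$ consists of unit vectors. Call a nonzero subspace a \emph{flat} if it is $\mathbb R^m$ or an intersection of hyperplanes $h^\perp$, $h\in\mathcal H$. Let $\beta\in(0,1]$ be a lower bound for the nonzero numbers $\|P_Lh\|$, over all flats $L$ and all $h\in\mathcal H$. Put $\tau=\beta^2/5$ and $\theta_j=(1+\tau^j)^{1/2}$. For a flat $L$ let $\Sigma_L=\{\nu\in L:\|\nu\|=\theta_{\dim L}\}$, and let $\mathcal N_0$ be the union of these spheres. Then
\[
N_0(z)=\max_{\nu\in\mathcal N_0}\nu^Tz=\max_L\theta_{\dim L}\|P_Lz\|
\]
is a norm with $N_0(z)\ge\|z\|$.

We claim that if $z\neq0$, $\nu\in\Sigma_L$, $\nu^Tz=N_0(z)$, and $h\in\mathcal H$ is not orthogonal to $L$, then $(h^T\nu)(h^Tz)>0$. Let $j=\dim L$. Equality in $\nu^Tz\le\theta_j\|P_Lz\|\le N_0(z)$ shows that $\nu$ is a positive multiple of $P_Lz$. Scale $z$ so that $\|P_Lz\|=1$. Then $\|z\|\le N_0(z)=\theta_j$, so $\|z-P_Lz\|^2\le\tau^j$. The subspace $L'=L\cap h^\perp$ has dimension $j-1$, and
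\[
(h^TP_Lz)^2=\|P_Lh\|^2\,(1-\|P_{L'}z\|^2).
\]
If $j\ge2$, then $L'$ is a flat, so
\[
1-\|P_{L'}z\|^2\ge1-\theta_j^2/\theta_{j-1}^2\ge\tau^{j-1}/4 .
\]
The bound $\tau^{j-1}/4$ also holds for $j=1$, where $L'=\{0\}$. Hence
\[
(h^TP_Lz)^2\ge\beta^2\tau^{j-1}/4>\tau^j\ge(h^T(z-P_Lz))^2 .
\]
So $h^Tz$ has the sign of $h^TP_Lz\ne0$, which proves the claim.

For each flat $L$, consider the pairs $(\nu,z)$ with $\nu\in\Sigma_L$, $N_0(z)=1$, and $(h^T\nu)(h^Tz)\le0$ for some $h\in\mathcal H$ not orthogonal to $L$. They form a compact set on which $\nu^Tz<1$. There is therefore $\delta\in(0,1/2)$ with $\nu^Tz<1-2\delta$ on all these sets. If $h$ is orthogonal to $L$, then $h^T\nu=0$. It follows that $\nu\in\mathcal N_0$ conforms with $z$ whenever $\nu^Tz\ge(1-2\delta)N_0(z)$.

Finally, let $\mathcal N\subseteq\mathcal N_0$ be finite and symmetric, with a point within distance $\delta$ of each point of $\mathcal N_0$. Then $N(z)\ge N_0(z)-\delta\|z\|\ge(1-\delta)N_0(z)$. Since $(1-\delta)^2\ge1-2\delta$, the lemma follows.
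\end{proof}

\section{Problem Statement}
Agent $i\in V$ has an objective $f_i:\mathbb R^m\to\mathbb R$, a constraint set $X_i\subseteq\mathbb R^m$ and step sizes $\alpha_i(k)\ge0$. Write $F=(f_1,\dots,f_n)^T$ and $X=\bigcap_iX_i$. Given row stochastic matrices $A(k)$, the agents run
\begin{equation}\label{alg}
\begin{aligned}
v_i(k)&=\sum_{j=1}^na_{ij}(k)x_j(k),\\
x_i(k+1)&=P_{X_i}\big(v_i(k)-\alpha_i(k)g_i(k)\big),
\end{aligned}
\end{equation}
where $g_i(k)\in\partial f_i(v_i(k))$. A \emph{run} is a solution of (\ref{alg}), with any initial estimates and any choice of subgradients. It \emph{converges} if all $x_i(k)$ tend to one and the same point.

For the network, we make two standard assumptions.

\begin{Asmp}\label{A1}
There is an integer $B$ such that, for every $k$, the union of the graphs of $A(k),\dots,A(k+B-1)$ is strongly connected.
\end{Asmp}
\begin{Asmp}\label{A2}
There is $\eta>0$ such that all diagonal entries and all nonzero entries of every $A(k)$ are at least $\eta$.
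\end{Asmp}
Under these assumptions a product of $(n-1)B$ consecutive matrices has all entries at least $\eta^{(n-1)B}$. This has the following well-known consequence.

\begin{Lm}[\cite{NO,NL}]\label{pi}
For each $k$, the product $A(l)\cdots A(k)$ tends to $\mathbf 1\pi(k)^T$ as $l\to\infty$. The vectors $\pi(k)$ are stochastic, $\pi_i(k)\ge\eta^{(n-1)B}$, and $\pi(k)^T=\pi(k+1)^TA(k)$.
\end{Lm}
Ref.~\cite{WR} assumes a stochastic vector $q$ with $q^TA(k)=q^T$ for all $k$. In that case $\pi(k)\equiv q$. We do not need this assumption.

For the optimization problem, we assume the following.

\begin{Asmp}\label{A3}
Each $f_i$ is conformal, each $X_i$ is a polyhedron, and $X\neq\emptyset$.
\end{Asmp}
\begin{Asmp}\label{A4}
There is $G$ such that $\|g_i(k)\|\le G$ for all $i$ and $k$.
\end{Asmp}
Assumption \ref{A4} holds for every run if the $f_i$ are Lipschitz, or if all the $X_i$ are bounded. We call a problem \emph{bounded conformal} if it satisfies Assumption \ref{A3} and all the $X_i$ are bounded.

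Define the vector $S(k)\in\mathbb R^n$ of \emph{clocks} by
\[
s_i(k)=\pi_i(k+1)\alpha_i(k),\qquad S(k)=\sum_{t<k}s(t).
\]
A real sequence $u(k)$ is \emph{asymptotically nondecreasing} if for each $\sigma>0$ there is $K$ such that $u(l)\ge u(k)-\sigma$ whenever $l\ge k\ge K$. Such a sequence has a limit in $(-\infty,+\infty]$, and the limit is finite exactly when $-u(k)$ is asymptotically nondecreasing too. We say that $u(k)$ is \emph{asymptotically monotone} if $u(k)$ or $-u(k)$ is asymptotically nondecreasing.

\begin{Asmp}\label{A5}
For every $i$, $\alpha_i(k)\to0$. For every $c\in\mathbb R^n$, the sequence $c^TS(k)$ is asymptotically monotone.
\end{Asmp}
\begin{R}
The second part of Assumption \ref{A5} holds if each $c^Ts(k)$ is eventually nonnegative or eventually nonpositive. When $\pi(k)\equiv q$, this covers all step sizes given by real formulas built from $k$, arithmetic operations, exponentials and logarithms \cite{Hardy}. The condition is unaffected if a convergent sequence is added to $S(k)$.
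\end{R}

Let $\mathcal C$ be the set of all $c$ for which $c^TS(k)$ is asymptotically nondecreasing. It is a convex cone, and Assumption \ref{A5} gives $\mathcal C\cup-\mathcal C=\mathbb R^n$. The problem that the agents turn out to solve is to find a point of
\begin{equation}\label{star}
X^\star=\{x^\star\in X:\ F(x)-F(x^\star)\in\mathcal C\text{ for all }x\in X\}.
\end{equation}
The classical description of ordered vector spaces \cite{HW} shows that this problem is lexicographic.

\begin{Lm}\label{lex}
Under Assumptions \ref{A3} and \ref{A5}, there are $w^1,\dots,w^r\in\mathbb R^n$, $0\le r\le n$, depending only on the clocks, such that $X^\star=Y_r$, where $Y_0=X$ and
\[
Y_j=\mathop{\arg\min}_{x\in Y_{j-1}}\ \sum_{i=1}^nw_i^jf_i(x).
\]
In particular $X^\star$ is closed, and it is nonempty if $X$ is bounded.
\end{Lm}
\begin{proof}
Start from $U_0=\mathbb R^n$. If the subspace $U_{j-1}$ is contained in $\mathcal C$, stop with $r=j-1$. Otherwise $\mathcal C\cap U_{j-1}$ is a convex cone different from $U_{j-1}$, so some nonzero $w^j\in U_{j-1}$ satisfies $c^Tw^j\ge0$ on it. If $c\in U_{j-1}$ and $c^Tw^j>0$, then $-c\notin\mathcal C$, and so $c\in\mathcal C$. Continue with $U_j=U_{j-1}\cap(w^j)^\perp$.

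At the end, $c\in\mathcal C$ if and only if $(c^Tw^1,\dots,c^Tw^r)$ is zero or has a positive first nonzero entry. This gives $X^\star=Y_r$. The last assertion follows from the continuity of $F$.
\end{proof}

\section{Main Results}
We prove that Assumption \ref{A5} is sufficient and necessary for convergence, apply the result to several step size rules, and then show that conformality cannot be omitted. Throughout, let
\[
y(k)=\sum_i\pi_i(k)x_i(k),
\]
and let $\omega_i(k)=v_i(k)-\alpha_i(k)g_i(k)-x_i(k+1)$ be the projection residual. By Lemma \ref{pi},
\begin{equation}\label{avg}
y(k+1)=y(k)-\sum_is_i(k)g_i(k)-\sum_i\pi_i(k+1)\omega_i(k).
\end{equation}
We begin with consensus. The argument adapts the analysis of constrained consensus in \cite{NL}.

\begin{Lm}\label{cons}
Under Assumptions \ref{A1}--\ref{A4}, if all step sizes vanish, then $x_i(k)-y(k)$, $v_i(k)-y(k)$ and $x_i(k+1)-y(k)$ tend to zero for every $i$.
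\end{Lm}
\begin{proof}
Let $W(k)^2=\min_{z\in X}\sum_i\pi_i(k)\|x_i(k)-z\|^2$. Fix $k$, and let $\tilde x_i,\tilde v_i,\tilde W$ refer to the run that starts from $x_1(k),\dots,x_n(k)$ at time $k$ and uses zero step sizes. By (\ref{firm}) and the variance identity, for $z\in X$,
\[
\|\tilde x_i(t+1)-z\|^2\le\sum_ja_{ij}(t)\|\tilde x_j(t)-z\|^2-D_i(t),
\]
where
\[
D_i(t)=\|\tilde x_i(t+1)-\tilde v_i(t)\|^2+\sum_ja_{ij}(t)\|\tilde x_j(t)-\tilde v_i(t)\|^2.
\]
Multiply by $\pi_i(t+1)$ and sum over $i$ and over $k\le t<k+B$. This gives $\tilde W(k+B)^2\le W(k)^2-D$, where $D=\sum_{t,i}\pi_i(t+1)D_i(t)$.

For every edge $(j,i)$ at such a time $t$, including the loops, Assumption \ref{A2} and Lemma \ref{pi} give $\|\tilde x_i(t+1)-\tilde x_j(t)\|\le C\sqrt D$. By Assumption \ref{A1}, all the points $\tilde x_i(t)$ with $k\le t\le k+B$ are then within $C\sqrt D$ of each other. Since $\tilde x_i(k+1)\in X_i$, Lemma \ref{hoff} yields $d(x_1(k),X)\le C\sqrt D$, and so $W(k)^2\le CD$. Hence $\tilde W(k+B)\le\lambda W(k)$, with $\lambda<1$ independent of $k$.

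Averaging and projecting do not increase $\max_i\|x_i-\tilde x_i\|$. Therefore
\[
W(k+B)\le\lambda W(k)+G\sum_{t=k}^{k+B-1}\max_i\alpha_i(t),
\]
and $W(k)\to0$. As the $\pi_i(k)$ are bounded below, we obtain $x_i(k)-y(k)\to0$, $v_i(k)-y(k)\to0$ and $d(v_i(k),X)\to0$. Finally, $\|x_i(k+1)-v_i(k)\|\le d(v_i(k),X_i)+G\alpha_i(k)\to0$.
\end{proof}

\subsection{Conformal Case}
Under Assumption \ref{A3}, fix a finite set $\mathcal H$ such that every $f_i$ is $\mathcal H$-conformal and every $X_i$ is defined by inequalities $h^Tx\le b$ with $h\in\mathcal H$. Take $\mathcal N$, $N$ and $\delta$ from Lemma \ref{norm}, and put
\[
e(k)=\max_i\max\{N(v_i(k)-y(k)),\,N(x_i(k+1)-y(k))\}.
\]
By convexity, $|\nu^T(y(k+1)-y(k))|\le e(k)$ for every $\nu\in\mathcal N$. The next lemma replaces the usual recursion for squared distances. Its bound is linear in the step sizes and has no error term.

\begin{Lm}\label{cap}
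Let $x^\star\in X$, $\rho>0$ and $\sigma=\delta\rho/8$. For $\nu\in\mathcal N$ define
\[
\epsilon_\nu=\frac{\sigma}{N(\nu)},\quad x_\nu=x^\star+\epsilon_\nu\nu,\quad c_\nu=\frac{F(x_\nu)-F(x^\star)}{\epsilon_\nu}.
\]
Suppose that $e(k)\le\sigma$ and that, for some $R\ge\rho$,
\[
N(y(k)-x^\star)\le R+\sigma,\qquad \nu^T(y(k)-x^\star)\ge R-3\sigma .
\]
Then $x_\nu\in X$ and
\begin{equation}\label{key}
\nu^T(y(k+1)-y(k))\le-c_\nu^Ts(k).
\end{equation}
\end{Lm}
\begin{proof}
Let $x$ be either $v_i(k)$ or $x_i(k+1)$, and put $z=x-x_\nu$. The vector $z$ differs from $y(k)-x^\star$ by at most $2\sigma$ in the norm $N$. Hence $N(z)\le R+3\sigma$ and
\[
\nu^Tz\ge R-5\sigma\ge(1-\delta)(R+3\sigma),
\]
where we used $8\sigma\le\delta R$. By Lemma \ref{norm}, $\nu$ and $z$ conform. Note that $x=x^\star+\epsilon_\nu\nu+z$ and $x-\epsilon_\nu\nu=x^\star+z$.

Take first $x=v_i(k)$. The subgradient inequality and (\ref{conf}), applied at the base point $x^\star$, give
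\[
\epsilon_\nu\nu^Tg_i(k)\ge f_i(x)-f_i(x-\epsilon_\nu\nu)\ge f_i(x_\nu)-f_i(x^\star).
\]
Thus $\nu^Tg_i(k)$ is at least the $i$th entry of $c_\nu$.

Take next $x=x_i(k+1)\in X_i$. For every $h\in\mathcal H$, both $h^Tx_\nu$ and $h^T(x-\epsilon_\nu\nu)$ lie between $h^Tx^\star$ and $h^Tx$. Hence $x_\nu$ and $x-\epsilon_\nu\nu$ belong to $X_i$. As $i$ is arbitrary, $x_\nu\in X$. Using the point $x-\epsilon_\nu\nu$ in (\ref{vi}) gives $\nu^T\omega_i(k)\ge0$. Now (\ref{key}) follows from (\ref{avg}).
\end{proof}

\begin{T}\label{suff}
Under Assumptions \ref{A1}--\ref{A5}, if the set $X^\star$ in (\ref{star}) is nonempty, then the estimates of all agents converge to a common point of $X^\star$.
\end{T}
\begin{proof}
By Lemma \ref{cons}, $e(k)\to0$, and it is enough to prove that $y(k)$ converges to a point of $X^\star$.

Let $x^\star\in X^\star$ and $\rho>0$, and use the notation of Lemma \ref{cap}. If $x_\nu\in X$, then $c_\nu\in\mathcal C$ by (\ref{star}). Since $\mathcal N$ is finite, there is $K$ such that $e(k)\le\sigma$ and
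\begin{equation}\label{draw}
c_\nu^T(S(l)-S(k))\ge-\sigma
\end{equation}
for all $l\ge k\ge K$ and all $\nu\in\mathcal N$ with $x_\nu\in X$.

First we show that $N(y(k)-x^\star)$ has a finite limit. Fix $k_0\ge K$ and put $R=\max\{\rho,N(y(k_0)-x^\star)\}$. We claim that
\begin{equation}\label{trap}
N(y(k)-x^\star)\le R+\sigma\quad\text{for all }k\ge k_0.
\end{equation}
Suppose that $l$ is the first time at which this fails, and choose $\nu\in\mathcal N$ with $\nu^T(y(l)-x^\star)>R+\sigma$. Let $k_1$ be the last time in $[k_0,l)$ at which $\nu^T(y(k_1)-x^\star)\le R$. One step changes $\nu^Ty$ by at most $\sigma$, so $\nu^T(y(k)-x^\star)\ge R-\sigma$ for $k_1\le k<l$. Lemma \ref{cap} applies at all these times. Summing (\ref{key}) and using (\ref{draw}) gives $\nu^T(y(l)-y(k_1))\le\sigma$, a contradiction.

This proves (\ref{trap}). Thus $y(k)$ is bounded, and since $k_0\ge K$ is arbitrary,
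\[
\limsup_k N(y(k)-x^\star)\le\max\{\rho,\liminf_kN(y(k)-x^\star)\}+\frac{\delta\rho}8 .
\]
Letting $\rho\to0$ shows that the limit exists, for every $x^\star\in X^\star$.

Next we show by contradiction that every cluster point $\bar y$ of $y(k)$ lies in $X^\star$. Suppose that $\bar y\notin X^\star$. Take for $x^\star$ a point of the closed set $X^\star$ nearest to $\bar y$ in the Euclidean norm, and take $\rho=N(\bar y-x^\star)>0$. By the first part, $N(y(k)-x^\star)\to\rho$. Enlarge $K$ so that $N(y(k)-x^\star)\le\rho+\sigma$ for $k\ge K$.

Choose $\nu\in\mathcal N$ with $\nu^T(\bar y-x^\star)=\rho$, and put $u(k)=\nu^T(y(k)-x^\star)$. Lemma \ref{cap}, with $R=\rho$, applies at every $k\ge K$ for which $u(k)\ge\rho-3\sigma$. Since $\bar y$ is a cluster point, $u(k)>\rho-\sigma$ infinitely often. In particular $x_\nu\in X$ and $c_\nu\in\mathcal C$.

Because $\|\nu\|^2\le N(\nu)$, we have
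\[
\|\bar y-x_\nu\|^2\le\|\bar y-x^\star\|^2-\epsilon_\nu(2\rho-\sigma)<\|\bar y-x^\star\|^2 .
\]
So $x_\nu\notin X^\star$. If $-c_\nu$ were in $\mathcal C$, then $F(x)-F(x_\nu)=F(x)-F(x^\star)-\epsilon_\nu c_\nu$ would be in $\mathcal C$ for every $x\in X$, which would give $x_\nu\in X^\star$. Hence $-c_\nu\notin\mathcal C$, and therefore $c_\nu^TS(k)\to+\infty$.

By (\ref{key}), the bounded sequence $u(k)$ cannot then stay at or above $\rho-2\sigma$ from some time on. Consequently there are times $K\le k_1<l$ with
\[
u(k_1)<\rho-2\sigma,\qquad u(l)>\rho-\sigma,
\]
and $u(k)\ge\rho-2\sigma$ for $k_1<k\le l$. As $e(k_1)\le\sigma$, we also have $u(k_1)\ge\rho-3\sigma$. Summing (\ref{key}) over $k_1\le k<l$ and using (\ref{draw}) gives $u(l)-u(k_1)\le\sigma$, a contradiction.

Finally, $y(k)$ has a cluster point $\bar y$, and $\bar y\in X^\star$. By the first part $N(y(k)-\bar y)$ has a limit, and this limit must be zero.
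\end{proof}

The condition on the step sizes cannot be weakened.

\begin{T}\label{nec}
Under Assumptions \ref{A1} and \ref{A2}, the following statements are equivalent for nonnegative step sizes.
\begin{enumerate}
\item[(a)] Every run converges on every bounded conformal problem.
\item[(b)] Every run converges whenever $m=1$, each $X_i$ is $[-1,1]$, and each $f_i$ is linear or equal to $|x|$.
\item[(c)] Assumption \ref{A5} holds.
\end{enumerate}
\end{T}
\begin{proof}
Theorem \ref{suff} and Lemma \ref{lex} show that (c) implies (a), and (a) clearly implies (b). Assume (b).

Fix $i$, and take $f_i=|x|$ and $f_j=0$ for $j\ne i$. Choose $g_i(k)=1$ if $v_i(k)\ge0$ and $g_i(k)=-1$ otherwise. For $k\ge1$ we have $v_i(k)\in[-1,1]$, so
\[
|x_i(k+1)-v_i(k)|\ge\min\{\alpha_i(k),1\}.
\]
The left side tends to zero because the run converges. Hence $\alpha_i(k)\to0$.

Now let $c\in\mathbb R^n$, take $f_i(x)=c_ix$, and let $\bar y$ be the limit of a run. The residual $\omega_i(k)$ can be negative only if $x_i(k+1)=-1$, and positive only if $x_i(k+1)=1$. If $\bar y>-1$, all residuals are eventually nonnegative, and (\ref{avg}) gives
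\[
c^T(S(l)-S(k))\le y(k)-y(l)
\]
for all large $k\le l$. The right side tends to zero as $k,l\to\infty$, so $-c\in\mathcal C$. If $\bar y=-1$, the residuals are eventually nonpositive, the inequality is reversed, and $c\in\mathcal C$.
\end{proof}

\begin{R}
If $f_i$ is affine, then $\nu^Tg_i(k)$ equals the $i$th entry of $c_\nu$, so the sign of $\alpha_i(k)$ plays no role in Lemma \ref{cap}. Lemma \ref{cons} uses only $|\alpha_i(k)|$. For linear programs, Theorem \ref{suff} therefore holds for step sizes of arbitrary sign.
\end{R}

\subsection{Special Cases}
In this subsection Assumptions \ref{A1} and \ref{A2} are in force. We first consider step sizes of different orders.

\begin{Cor}\label{orders}
Let Assumptions \ref{A3} and \ref{A4} hold. Suppose that the step sizes are positive, that $\alpha_1(k)\to0$, that $\alpha_{i+1}(k)/\alpha_i(k)\to0$ for $i<n$, and that $\sum_k\alpha_n(k)=\infty$. Put $Y_0=X$ and $Y_i=\arg\min_{Y_{i-1}}f_i$. If $Y_n\neq\emptyset$, then all estimates converge to a common point of $Y_n$.
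\end{Cor}
\begin{proof}
Let $c_i$ be the first nonzero entry of $c$. The $\pi_j(k)$ are bounded above and away from zero, so $c^Ts(k)=(1+o(1))c_is_i(k)$ and $\sum_ks_i(k)=\infty$. Thus Assumption \ref{A5} holds, and $c\in\mathcal C$ exactly when $c_i>0$. Hence $X^\star=Y_n$, and Theorem \ref{suff} applies.
\end{proof}

\begin{R}
The set $Y_n$ does not depend on the network, however unbalanced it is. Ties are handled in the same way. If $\pi(k)\equiv q$ and $\alpha_i(k)=b_i(k+1)^{-\gamma_i}$ with $b_i>0$ and $0<\gamma_i\le1$, then the agents sharing an exponent form one level, whose objective is the sum of their terms $q_ib_if_i$. The levels are minimized in increasing order of the exponent.
\end{R}

Next we consider a common step size.

\begin{Cor}\label{common}
Let Assumptions \ref{A3} and \ref{A4} hold, and let $\alpha_i(k)=\alpha(k)$, where $\alpha(k)\to0$ and $\sum_k\alpha(k)=\infty$. Suppose either that $\pi(k)\equiv q$, or that $A(k)$ is periodic, $\alpha(k)$ is nonincreasing and $q$ is the mean of $\pi(k)$ over a period. If $\sum_iq_if_i$ has a minimizer on $X$, then all estimates converge to one such minimizer.
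\end{Cor}
\begin{proof}
The sequence $S(k)-q\sum_{t<k}\alpha(t)$ is zero in the first case. In the second case $\pi(k)$ is periodic, and the sequence converges by Dirichlet's test. So Assumption \ref{A5} holds with $\mathcal C=\{c:c^Tq\ge0\}$, and Theorem \ref{suff} applies.
\end{proof}

\begin{R}
The theorems of \cite{WR} are stated as convergence to a single point, but their proofs do not reach this conclusion when the minimizer is not unique. The first proof shows that the distance to the optimal set vanishes. The second infers convergence of a sequence from a bound on its increments that merely tends to zero. Corollary \ref{common} establishes the statement for conformal problems, and it needs neither a bounded optimal set nor an interior point of $X$. For one agent with an unconstrained polyhedral objective, it can also be deduced from \cite{STG}.
\end{R}

Finally we consider the perturbed step sizes in the last remark of \cite{WR}.

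\begin{Cor}\label{pert}
Let $\pi(k)\equiv q$ and $\alpha_i(k)=\alpha(k)(1+\mu_i(k))\ge0$, where $\alpha(k)>0$, $\alpha(k)\to0$, $\sum_k\alpha(k)=\infty$ and $\mu_i(k)\to0$. Every run converges on every bounded conformal problem if and only if
\[
\sum_{t<k}\alpha(t)\sum_ib_i\mu_i(t)
\]
is asymptotically monotone for every $b\in\mathbb R^n$ with $b^T\mathbf 1=0$. In that case the limit minimizes $\sum_iq_if_i$ on $X$.
\end{Cor}
\begin{proof}
If $c^Tq\ne0$, then $c^Ts(k)=(c^Tq+o(1))\alpha(k)$, so $c^TS(k)$ is eventually monotone. If $c^Tq=0$, then $c^TS(k)$ is the displayed sum with $b_i=c_iq_i$. Theorem \ref{nec} gives the equivalence. No $c$ with $c^Tq<0$ lies in $\mathcal C$, so every point of $X^\star$ minimizes $q^TF$ on $X$.
\end{proof}

\begin{R}
The condition $\mu_i(k)\to0$ alone does not give convergence to a point, even with square summable steps. Take $n=2$, $\alpha(k)=1/(k+3)$, $\mu_2=0$ and
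\[
\mu_1(k)=\frac{\cos\ln\ln(k+3)}{\ln(k+3)}.
\]
Then $\sum_{t<k}\alpha(t)\mu_1(t)$ differs from $\sin\ln\ln(k+3)$ by a convergent sequence. By the proof of Theorem \ref{nec}, no run converges for $f_1=x/q_1$ and $f_2=-x/q_2$ on $[-1,1]$. With $\mu_1(k)=1/\ln(k+3)$ instead, every run converges on every bounded conformal problem. The limit then minimizes $f_1$ among the minimizers of $q_1f_1+q_2f_2$.
\end{R}

\subsection{Non-conformal Case}
We now show that Corollary \ref{orders} fails if a single objective is allowed to be a general convex Lipschitz function. Write points of $\mathbb R^2$ as $x=(x',x'')$, and for $1<p<\infty$ let
\[
\psi_p(x)=\|x\|_p-x'.
\]
This function is nonnegative and vanishes exactly on the ray $x''=0$, $x'\ge0$.

\begin{T}\label{counter}
Let $X_i=[-2,2]^2$, $a_{ij}(k)=1/n$ and $\alpha_i(k)=(k+1)^{-\gamma_i}$. In each of the following cases the set $Y_n$ of Corollary \ref{orders} is $\{(1,0)\}$.
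\begin{enumerate}
\item[(a)] Let $n=2$ and $0<(1+p)\gamma_1<\gamma_2\le1$, with $f_1=\psi_p+|x''|$ and $f_2=|x'-1|$. Then from any initial estimates, some run does not converge to $(1,0)$.
\item[(b)] Let $n=3$, $0<\gamma_1<\gamma_2<\gamma_3\le1$ and $p-1>(\gamma_2-\gamma_1)/(\gamma_3-\gamma_2)$, with $f_1=\psi_p$, $f_2=-x''$ and $f_3=|x'-1|$. Then no run converges to $(1,0)$.
\end{enumerate}
\end{T}
\begin{proof}
In both cases $Y_1=[0,2]\times\{0\}$, from which $Y_n=\{(1,0)\}$ follows. In (a), use the run that takes $1$ as the subgradient of $|x''|$ at $x''=0$.

Suppose that the run converges to $(1,0)$. Here $v_i(k)=y(k)$. From some time $K$ on, the projections are inactive and $0<\|y(k)\|_p\le2$. Let $p^*=p/(p-1)$. The gradient of $\psi_p$ at $y(k)$ is $(a(k)-1,b(k))$, where $b(k)$ has the sign of $y''(k)$ and
\[
|a(k)|^{p^*}+|b(k)|^{p^*}=1,\qquad |b(k)|^{p^*}=\frac{|y''(k)|^p}{\|y(k)\|_p^p}.
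\]
By concavity of $t\mapsto t^{1/p^*}$, we have $1-a(k)\ge|b(k)|^{p^*}/p^*$. With all sums taken over $K\le k<l$, the first coordinate of (\ref{avg}) gives
\begin{equation}\label{drift}
n\big(y'(l)-y'(K)\big)\ge\frac1{p^*}\sum\alpha_1(k)|b(k)|^{p^*}-\sum\alpha_n(k).
\end{equation}
The last sum is $O(l^{1-\gamma_n}\ln l)$. We show that the first sum grows at least like $l^\kappa$ for some $\kappa>1-\gamma_n$. This contradicts the boundedness of $y'(l)$.

In case (a), $|y''(k+1)-y''(k)|\ge\alpha_1(k)/2$. So among any two consecutive times there is a time $t$ with $|y''(t)|\ge\alpha_1(t)/4$, and then $|b(t)|^{p^*}\ge(\alpha_1(t)/8)^p$. We may take $\kappa=1-(1+p)\gamma_1$.

In case (b), the second coordinate of (\ref{avg}) shows that $\sum\alpha_1(k)b(k)-\sum\alpha_2(k)$ is bounded in $l$. Hence $\sum\alpha_1(k)|b(k)|$ grows at least like $l^{1-\gamma_2}$. By H\"older's inequality,
\[
\sum\alpha_1(k)|b(k)|^{p^*}\ge\frac{\big(\sum\alpha_1(k)|b(k)|\big)^{p^*}}{\big(\sum\alpha_1(k)\big)^{p^*-1}}.
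\]
We may therefore take $\kappa=1-\gamma_2-(\gamma_2-\gamma_1)/(p-1)$, which exceeds $1-\gamma_3$.
\end{proof}

\begin{R}
A suitable $p$ exists in (a) whenever $\gamma_2>2\gamma_1$, and in (b) for all choices of the three exponents. So for general convex objectives, a restriction like the condition $\alpha_1^2/\alpha_2\to0$ of \cite{HS} is needed with two levels, and no choice of power-law step sizes works with three. Corollary \ref{orders} shows that both obstacles disappear for conformal objectives.
\end{R}

\section{Conclusions}
We determined which individually chosen step sizes make the distributed subgradient method converge on all conformal problems with bounded polyhedral constraints, over any network that satisfies the usual connectivity and non-degeneracy assumptions. The step sizes must vanish and every linear combination of the clocks must be asymptotically monotone. The limit is then a lexicographic minimizer for the order defined by the clocks. Square summability and growth conditions are not needed on this class, while the lexicographic conclusion fails for general convex objectives. The results are asymptotic, and rates of convergence were not addressed.

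\end{document}
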